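# A short proof of the growth rate bounds for St. Petersburg portfolio games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constantly rebalanced portfolios of cash and $d$ independent St. Petersburg games, each played with the fair commission factor $3/4$. Györfi and Kevei proved two-sided bounds, for large $d$, on the difference between the optimal growth rate $W_d^*$ and $\log_2\log_2 d-2$. We give a short, self-contained proof of their theorem. It works for every $d\ge2$, gives the same upper bound, and improves their negative lower bound to zero. The upper bound comes from a subadditive majorant of the logarithm. The lower bound comes from the fact that each of $d+1$ games has the same expected share of the total payoff. No tail estimate or numerical computation is needed, and the optimal portfolio does not have to be identified.

## 1 Constantly rebalanced portfolio

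Suppose that an investor divides a unit capital among $d$ risky assets and cash, and restores the same proportions before every round. The proportions form a vector in the simplex

$$\Delta_{d+1}=\Big\{\mathbf b=(b_1,\dots,b_{d+1}):\ b_i\ge0,\ \sum_{i=1}^{d+1}b_i=1\Big\},$$

where $b_{d+1}$ is the part held in cash. A round with return vector $\mathbf X$ multiplies the capital by the inner product $\langle\mathbf b,\mathbf X\rangle$. Assume that the return vectors of the rounds are independent copies of $\mathbf X$ and that $\log_2\langle\mathbf b,\mathbf X\rangle$ is integrable. By the strong law of large numbers, the capital $S_n$ after $n$ rounds satisfies

$$\frac1n\log_2S_n\to W(\mathbf b):=\mathbb E\{\log_2\langle\mathbf b,\mathbf X\rangle\}\qquad\text{almost surely.}$$

The object of this note is the optimal growth rate

$$W_d^*=\max_{\mathbf b\in\Delta_{d+1}}W(\mathbf b).$$

This optimality criterion goes back to Kelly [6] and Breiman [2].

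## 2 St. Petersburg game

### 2.1 Iterated and sequential games

Throughout, $X,X_1,X_2,\dots$ are independent St. Petersburg payoffs (cf. Bernoulli [1]), with common law

$$\mathbb P\{X=2^k\}=2^{-k},\qquad k=1,2,\dots,$$

and $Z_d=X_1+\dots+X_d$. The mean of $X$ is infinite, and $Z_d/(d\log_2d)\to1$ in probability (cf. Feller [3]). This limit explains the normalization below, but we shall not use it.

When the winnings are reinvested, the relevant mean is

$$\mathbb E\{\log_2X\}=\sum_{k=1}^\infty k2^{-k}=2. \tag{1}$$

A commission of $3/4$ of the stake leaves the return $X/4$, which has growth rate zero. This is the *fair* game of Györfi and Kevei [4].

### 2.2 Portfolio game with many components

The portfolio game of [4] consists of $d$ fair games and cash:

$$\mathbf X=(X_1/4,\dots,X_d/4,1).$$

Since $1/2\le\langle\mathbf b,\mathbf X\rangle\le X_1\cdots X_d$, it follows from (1) that $W$ is finite and continuous on $\Delta_{d+1}$. Theorem 1 of [4] states that

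$$-\frac{0.8}{\ln2\,\log_2d}\le W_d^*-\log_2\log_2d+2\le\frac{\log_2\log_2d+4}{\ln2\,\log_2d},$$

where the lower bound is proved for sufficiently large $d$.

The argument in [4] first shows that equal stakes with no cash are optimal for $d\ge3$, by a numerical check of three cases and an induction. It then truncates the payoffs at $d\log_2d$ to obtain the upper bound. For the lower bound it estimates the positive and negative parts of $\log_2(Z_d/(d\log_2d))$ separately. The negative part requires a second truncation, Bernstein's inequality, a splitting of the resulting integral, and a numerical bound on one of the pieces.

The proof below uses Jensen's inequality and the comparison of a monotone series with an integral. For the upper bound we keep an idea from [4], namely to bound the logarithm linearly up to a level of about $d\log_2d$. We build this idea into a single function, which also handles the large payoffs and the cash. For the lower bound we take a different route, starting from the textbook identity $\mathbb E\{X_n/Z_n\}=1/n$ for positive i.i.d. variables.

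**Theorem 1.** *For the portfolio game with cash and $d\ge2$ fair St. Petersburg components,*

$$0\le W_d^*-\log_2\log_2d+2\le\frac{\log_2\log_2d+4}{\ln2\,\log_2d}.$$

*Proof.* Write $L=\log_2d$, so that $L\ge1$.

*Upper bound.* Let

$$f(y)=\begin{cases}y,&0\le y\le1,\\ 1+\ln y,&y\ge1.\end{cases}$$

Then $1+\ln y\le f(y)$ for all $y>0$. Since $f$ is concave and $f(0)=0$, the ratio $f(y)/y$ is nonincreasing and $f$ is subadditive. For $u\ge0$ the function $t\mapsto f(ue^t)$ is convex, because its derivative is $\min\{ue^t,1\}$. Hence (1) and Jensen's inequality give $f(4u)\le\mathbb E\{f(uX)\}$, so the cash may be counted as one more game.

Take any $\mathbf b\in\Delta_{d+1}$ and put $a=(d+1)L$. Using in turn subadditivity, the last observation and concavity, we get

$$\begin{aligned}
1+\mathbb E\Big\{\ln\frac{4\langle\mathbf b,\mathbf X\rangle}{L}\Big\}
&\le\sum_{i=1}^d\mathbb E\Big\{f\Big(\frac{b_iX_i}{L}\Big)\Big\}+f\Big(\frac{4b_{d+1}}L\Big)\\
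&\le\sum_{i=1}^{d+1}\mathbb E\Big\{f\Big(\frac{b_iX}{L}\Big)\Big\}\\
&\le(d+1)\,\mathbb E\Big\{f\Big(\frac Xa\Big)\Big\}
=\frac1L\sum_{k=1}^\infty\frac{f(2^k/a)}{2^k/a}.
\end{aligned}$$

Since $f(y)/y$ is nonincreasing and $a\ge1$, the last series is at most

$$\int_0^\infty\frac{f(2^t/a)}{2^t/a}\,dt
=\frac1{\ln2}\left(\int_{1/a}^1\frac{dy}{y}+\int_1^\infty\frac{1+\ln y}{y^2}\,dy\right)
=\log_2a+\frac2{\ln2}.$$

This is at most $L+\log_2L+4$, because $a\le2dL$ and $2/\ln2<3$. Therefore

$$W(\mathbf b)-\log_2L+2=\frac1{\ln2}\,\mathbb E\Big\{\ln\frac{4\langle\mathbf b,\mathbf X\rangle}{L}\Big\}\le\frac{\log_2L+4}{L\ln2}$$

for every $\mathbf b$, which is the upper bound.

*Lower bound.* The ratios $X_i/Z_{d+1}$, $1\le i\le d+1$, have the same distribution and add up to $1$. Conditioning on $Z_d$, we obtain

$$\frac1{d+1}=\mathbb E\Big\{\frac{X_{d+1}}{Z_d+X_{d+1}}\Big\}=\mathbb E\Big\{\sum_{k=1}^\infty\frac1{Z_d+2^k}\Big\},$$

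since the payoff $2^k$ in the numerator cancels its probability $2^{-k}$. For $z>0$,

$$\sum_{k=1}^\infty\frac1{z+2^k}\ge\int_1^\infty\frac{dt}{z+2^t}=\frac1{\ln2}\int_2^\infty\frac{dy}{y(z+y)}=\frac{\log_2(1+z/2)}{z}.$$

As $Z_d\ge2d$, it follows that

$$\frac1d\ge\mathbb E\Big\{\frac{\log_2(Z_d/2)}{Z_d}\Big\}\ge L\,\mathbb E\Big\{\frac1{Z_d}\Big\}. \tag{2}$$

By Jensen's inequality,

$$\mathbb E\{\log_2Z_d\}\ge-\log_2\mathbb E\{1/Z_d\}\ge\log_2(dL). \tag{3}$$

The portfolio $(1/d,\dots,1/d,0)$ has return $Z_d/(4d)$, so

$$W_d^*\ge\mathbb E\{\log_2Z_d\}-\log_2(4d)\ge\log_2L-2.\qquad∎$$

### 2.3 The next term of the growth rate

Inequality (2) also shows that the leading term of the upper bound in Theorem 1 is exact. Györfi and Kevei returned to the asymptotics of the growth rate in [5]. As I recall, the expansion (4) below appears there, and I claim no novelty for it. I could not consult the full text of [5], so the comparison of proofs in Section 2.2 refers to [4].

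**Proposition 1.** *For the same portfolio game with $d\ge8$,*

$$W_d^*\ge\log_2\big(\log_2d+\log_2\log_2d-1\big)-2.$$

*Consequently, as $d\to\infty$,*

$$W_d^*=\log_2\log_2d-2+\frac{\log_2\log_2d}{\ln2\,\log_2d}+O\Big(\frac1{\log_2d}\Big). \tag{4}$$

*Proof.* Put $L=\log_2d$, $T=\ln(Z_d/2)$ and $G=2^{\mathbb E\{\log_2Z_d\}}$. Then $\mathbb E\{T\}=\ln(G/2)$ and $T\ge\ln8>2$. The function $te^{-t}$ is convex on $[2,\infty)$, so the first inequality in (2) and Jensen's inequality give

$$\frac1d\ge\frac{\mathbb E\{Te^{-T}\}}{2\ln2}\ge\frac{\log_2(G/2)}{G}.$$

Together with (3), this yields

$$\frac Gd\ge\log_2G-1\ge L+\log_2L-1.$$

The first claim follows from $W_d^*\ge\log_2(G/d)-2$.

With $x=(\log_2L-1)/L\ge0$, we now have

$$W_d^*-\log_2L+2\ge\log_2(1+x)\ge\frac{x-x^2/2}{\ln2}.$$

Since $x^2=O(1/L)$, this and the upper bound of Theorem 1 prove (4). ∎
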